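# Distributed Self-Organization of Direction-Blind Swarms in a Container with $n+1$ Pseudo-Coordinates

Claude

*Autonomous unpublished manuscript*

**Key words.** Self-organization, Distributed control, Pseudo-localization, Positional information, Reaction-diffusion systems

**AMS subject classifications.** 93A16, 93C20, 35K57, 35J05, 60J70

**Abstract.** We study swarms of anonymous Brownian agents that sense neither position, direction nor distance. An agent detects contact with the wall of a fixed container, averages the numbers announced by nearby agents, and can stop and restart. The container, known to the designer, is any bounded connected Lipschitz domain in $\mathbb R^n$, $n\ge2$.

We introduce a pseudo-localization algorithm with $n+1$ real variables. For each container and almost every choice of gains, it recovers, up to null sets, all the positional information that a homogeneous isotropic reaction-diffusion system of any size can generate from constant initial data under constant Dirichlet or no-flux conditions. In every dimension, the number $n+1$ is optimal among target-independent $C^1$ pseudo-coordinates that are reset at the wall. For $n=2,3$, the algorithm determines almost every position up to the symmetries of the container.

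In these two dimensions, we obtain a control law that forms every continuous positive density having those symmetries, a condition which is necessary for global convergence. We prove convergence both for the continuum model and for $N$ agents with arbitrary initial positions and stored values. In the latter case, the expected error after a time of order $\log N$ tends to zero as the communication range shrinks and the mean number of neighbors grows.

## 1. Introduction

A swarm that is to form a prescribed density must behave differently in different places, although its agents all run the same program. Without a positioning system, the swarm itself has to produce the information that tells one place from another. How much of this information can be produced without geometric sensors, and how many numbers must an agent carry to hold it? The same questions arise for morphogens in developmental biology [25, 26].

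Most density control methods supply this information from outside. In the Markov-chain approach [3], an agent knows which cell it occupies. In the PDE-based laws of [9, 10], it knows the target density at its own location. Self-assembly methods construct coordinates, but they use seed robots together with measured distances [22] or relative positions [24]. Laws based on random motion, such as [8, 19], need no sense of direction, but they rely on an external field that the agents can measure.

Our starting point is the work of Krishnan and Martínez [14]. Their agents compute substitute coordinates through a distributed *pseudo-localization* algorithm, and look up the desired density in a table $p^*$ prepared offline. In the plane, the coordinates form a harmonic diffeomorphism onto a disk. The construction requires a simply connected domain, a common compass, measured boundary normals and a distinguished boundary agent. It does not carry over to three dimensions, where harmonic extensions of boundary homeomorphisms can fail to be injective [16]. Domains with holes, and the convergence of the closed loop with finitely many agents, are left open in [14].

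A related line of research asks whether diffusion data determine a point up to symmetry. Wyman and Xi [27] pose this question for local spectral data. Closest to our construction, Kratz and Langford [15] use the linear hierarchy of Poisson problems satisfied by Brownian exit time moments. They obtain positive answers for ellipses, rectangles, equilateral triangles and several other domains, along with two results on general planar domains. Mendes and Radeschi [18] relate polynomial algebras closed under the Laplacian to equidistant partitions of spheres. We borrow from that theory the idea that averaging over the fibers should commute with the Laplacian; see also [17]. The count $n+1$ is familiar from almost-everywhere embedding theorems [4], in which the observables can be perturbed freely. Here they cannot, because the agents can only use functions of what they have already computed.

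The main contribution of this paper is to determine how many pseudo-coordinates direction-blind agents need, and to show that a finite swarm can compute and use them. In the plane, they are the solutions of
$$-\Delta\psi_1=1,\qquad -\Delta\psi_2=e^{a\psi_1},\qquad -\Delta\psi_3=e^{b\psi_1+c\psi_2}$$
that vanish on the wall. In $\mathbb R^n$ the chain has $n+1$ equations. For each bounded connected Lipschitz container and almost all gains $a,b,c,\dots$, we prove the following.

1. In every dimension, any pattern produced by an isotropic system in the sense of Section 2.2, with any number of components, is almost everywhere a function of these $n+1$ variables (Theorem 4.5). For $n\le3$, they determine almost every point up to the symmetries of the container (Theorem 4.6).
2. In every dimension, there are containers in which no $n$ target-independent $C^1$ variables do the same, if one of them is constant on the wall (Theorem 4.8).
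3. A stop-and-go law based on these variables forms every continuous positive density that is a function of them. For $n\le3$, these are exactly the densities with the symmetries of the container. We prove well-posedness and global convergence for the continuum model (Theorem 5.3), and an error bound for $N$ agents that is uniform in the initial condition (Theorem 5.6).

Unlike [14], we keep the boundary fixed. Shapes inside the container are obtained as limits of positive targets. The exceptional null set of gains may depend on the container, and our constants are not explicit.

Section 2 collects notation and standard results, and Section 3 describes the problem and the algorithm. Section 4 analyzes pseudo-localization. Section 5 treats the control law and its discrete implementation, and Section 6 concludes.

## 2. Preliminaries

Throughout, $M\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set with Lipschitz boundary, and $|M|$ is its volume. We call $M$ the *container* and $\partial M$ the *wall*. "Analytic" means real-analytic. The positive constants $C$ and $\lambda$ may change from line to line.

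All $\sigma$-algebras on $M$ consist of Lebesgue measurable sets and contain the null sets. We write $\sigma(\Theta)$ for the one generated by a map $\Theta$. If $\Theta$ is bounded, the polynomials in $\Theta$ are dense in $L^2(\sigma(\Theta))$.

Let $Gf\in H^1_0(M)$ denote the solution of $-\Delta u=f$, and put $\tau=G1$. We use the following standard facts.

**Lemma 2.1 (Green operator [12, 20]).** *For bounded $f$, the function $Gf$ is Hölder continuous on $\bar M$, is $C^1$ in $M$, and vanishes on $\partial M$. Moreover $\tau>0$ in $M$ and $|Gf|\le\|f\|_\infty\tau$. For each $x\in M$, the map $f\mapsto\nabla Gf(x)$ is bounded on $L^\infty$. If $f$ is analytic in $M$, so is $Gf$. If $\partial M$ is analytic and $f$ is analytic near $\bar M$, then $Gf$ extends analytically to a neighborhood of $\bar M$.*

**Lemma 2.2 (Reflected Brownian motion [5]).** *Reflected Brownian motion $x(t)$ in $\bar M$, with generator $\Delta$, is reversible for the uniform distribution. Its transition density at time $1$ has a positive lower bound. Hence two copies can be coupled so that they agree from time $t$ on, except with probability $Ce^{-\lambda t}$. The hitting time $T$ of the wall satisfies*
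$$\sup_x\mathbb P_x(T>t)\le Ce^{-\lambda t},\qquad \mathbb E_x\int_0^Tf(x(s))\,ds=Gf(x).$$

**Lemma 2.3 (Analytic and subanalytic sets [6, 28]).**

*(a) The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many connected analytic submanifolds of codimension one. In particular, it is null.*

*(b) Let $f_1,f_2$ be continuous subanalytic functions on a compact subanalytic set. If $f_1=0$ wherever $f_2=0$, then $|f_1|\le C|f_2|^\alpha$ for some $\alpha>0$.*

*(c) The $\eta$-neighborhood of a bounded subanalytic null set has volume $O(\eta)$ as $\eta\to0$.*

### 2.1. Symmetries of the container

Let $\mathrm{Sym}(M)$ be the compact group of Euclidean isometries that map $M$ onto itself. Its elements commute with $G$. A function is *invariant* if they all preserve it.

**Lemma 2.4 (Local symmetries of $\tau$ are global).** *If a Euclidean isometry $g$ satisfies $\tau\circ g=\tau$ on a nonempty open subset of $M\cap g^{-1}M$, then $g\in\mathrm{Sym}(M)$.*

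*Proof.* By analyticity, $\tau\circ g=\tau$ on a component $U$ of $M\cap g^{-1}M$. If $x\in M\cap\bar U$, then $\tau(gx)=\tau(x)>0$. Thus $gx\in M$, and so $x\in U$. Since $M$ is connected, $U=M$ and $gM\subset M$. The same argument applies to $g^{-1}$. ∎

### 2.2. Isotropic systems and accessible functions

We compare our algorithm with the systems
$$\partial_tz_j=d_j\Delta z_j+R_j(z),\qquad j=1,\dots,J,\tag{2.1}$$
where $J$ is arbitrary, $d_j\ge0$ and $R$ is locally Lipschitz. Each diffusing component has either a constant Dirichlet condition or a no-flux condition. The initial data are constant, so that they contain no positional information. We call these *isotropic systems*, and consider their bounded mild solutions on finite time intervals.

Let $\mathcal F$ be the smallest $\sigma$-algebra on $M$ such that $G$ maps $L^2(\mathcal F)$ into itself. It exists because this property is stable under intersections. A function is *accessible* if it is $\mathcal F$-measurable. Theorem 4.5 will show that isotropic systems produce only accessible functions.

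## 3. Problem description and conceptual approach

The designer knows $M$ and a continuous target density $\rho^*:\bar M\to(0,\infty)$ of integral one. The agents have no identities. They move by reflected Brownian motion, and their only actuation is to stop and restart. They detect the wall, and they hear the numbers announced within a range $r$ without knowing where the senders are.

Choose *gains* $\mathbf a_k\in\mathbb R^k$, $1\le k\le n$, and define
$$\psi_1=\tau,\qquad \Psi^k=(\psi_1,\dots,\psi_k),\qquad \psi_{k+1}=G\big(e^{\mathbf a_k\cdot\Psi^k}\big).\tag{3.1}$$
The *pseudo-coordinates* are $\Psi=\Psi^{n+1}$. Let $\Lambda$ be an upper bound on $\bar M$ for the exponentials in (3.1); it can be chosen from the gains and a bound on the diameter of $M$. For $X\in\mathbb R^{n+1}$, put
$$F_1(X)=1,\qquad F_{k+1}(X)=\min\{e^{\mathbf a_k\cdot(X_1,\dots,X_k)},\Lambda\}.$$
Then $F$ is bounded and Lipschitz, and $\Psi=GF(\Psi)$.

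Let $m_*=\frac12\min\rho^*$ and $\theta=m_*|M|\le\frac12$. Each agent tosses a private coin once. It becomes a *scout* with probability $\theta$, and a *builder* otherwise. Scout $i$, at position $x_i$, stores and announces a vector $\xi_i\in\mathbb R^{n+1}$. Let $\hat X(t,x)$ be the mean of the $\xi_j(t)$ over the scouts with $|x_j(t)-x|<r$, or zero if there are none. The agents follow two rules.

- **Scouts** never stop. A scout resets $\xi_i$ to zero whenever it touches the wall, and otherwise follows $\dot\xi_i=F(\hat X(t,x_i))$.
- **Builders** stop at rate $p^*(\hat X(t,x_i))$ and restart at rate $1$. As in [14], the table $p^*$ is computed offline; it is defined in Section 5.1.

The stop-and-go mechanism is that of [8], with the measured field replaced by one that the swarm computes.

The first entry of $\xi_i$ is the time since the last contact with the wall. By reversibility, its stationary mean among the scouts at $x$ is $\tau(x)$. The other entries solve the remaining equations of (3.1) in the same way.

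The main difficulty is to show that $\Psi$ carries enough information. Each new equation of the chain increases the rank of the map until, after at most $n$ equations, no choice of gain can increase it further. The map may still fold the container onto itself many times. We show that one further equation separates all the folds, except those on which the Laplacian acts identically. The remaining identifications are preserved by the heat flow, so no isotropic system can remove them.

## 4. Pseudo-localization

### 4.1. Pseudo-localization in any dimension

Fix $k\le n$ and $\mathbf a_1,\dots,\mathbf a_{k-1}$. Write $\Phi=\Psi^k$, and put $u_{\mathbf b}=G(e^{\mathbf b\cdot\Phi})$ for $\mathbf b\in\mathbb R^k$. By Lemma 2.1, these functions are analytic in $M$. For fixed $x$, both $u_{\mathbf b}(x)$ and $\nabla u_{\mathbf b}(x)$ are analytic in $\mathbf b$.

We call $\Phi$ *independent* if $D\Phi$ has rank $k$ somewhere, and hence almost everywhere. We call it *saturated* if, in addition, $\nabla u_{\mathbf b},\nabla\psi_1,\dots,\nabla\psi_k$ are linearly dependent at every point, for every $\mathbf b$.

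Suppose that $\Phi$ is saturated. Since $\psi_1=\tau$ vanishes exactly on the wall, $\Phi$ is a proper map from $M$ to $\{c\in\mathbb R^k:c_1>0\}$. The set $V$ of regular values in its image is therefore open. Preimages of null sets are null, because $\Phi$ is a submersion almost everywhere. By Sard's theorem, $\Phi^{-1}(V)$ has full measure.

Cover $V$ by countably many open balls $B\subset V$. By Ehresmann's theorem, each $\Phi^{-1}(B)$ has finitely many components, which we call the *sheets* over $B$. Each sheet is a trivial bundle over $B$ whose fibers are compact connected manifolds of dimension $n-k$.

By saturation, $u_{\mathbf b}$ is constant on these fibers. Thus $u_{\mathbf b}=h^W_{\mathbf b}\circ\Phi$ on each sheet $W$, with $h^W_{\mathbf b}$ analytic on $B$. Two sheets $W,W'$ over $B$ are *twins* if $h^W_{\mathbf b}\equiv h^{W'}_{\mathbf b}$ for all $\mathbf b$. In particular, a sheet is its own twin. The gain $\mathbf a_k$ is *separating* if $h^W_{\mathbf a_k}\not\equiv h^{W'}_{\mathbf a_k}$ whenever $W,W'$ lie over the same ball and are not twins.

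**Lemma 4.1 (Generic gains).** *For almost every $(\mathbf a_1,\dots,\mathbf a_n)$, there is $k\le n$ such that $\Psi^k$ is saturated and $\mathbf a_k$ is separating.*

*Proof.* The map $\Psi^1$ is independent. If $\Psi^k$ is independent but not saturated, some minor of order $k+1$ of $D(\Phi,u_{\mathbf b})$ is nonzero at some $(x,\mathbf b)$. This minor is analytic in $\mathbf b$, so $\Psi^{k+1}$ is independent for almost every $\mathbf a_k$. An independent $\Psi^n$ is automatically saturated.

Now let $\Psi^k$ be saturated, and let $W,W'$ be sheets over $B$ that are not twins. For some $c\in B$, the analytic function $\mathbf b\mapsto h^W_{\mathbf b}(c)-h^{W'}_{\mathbf b}(c)$ is not identically zero. There are countably many such pairs, so almost every $\mathbf a_k$ is separating.

Fubini's theorem gives the result once we know that these conditions are Borel in the gains. Independence is an open condition, and saturation adds a closed one. A gain fails to be separating exactly when the set
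$$\{x:\ \Psi^{k+1}(y)=\Psi^{k+1}(x)\text{ and }u_{\mathbf b}(y)\ne u_{\mathbf b}(x)\text{ for some }y,\mathbf b\}$$
has positive measure. These sets are the sections of a $\sigma$-compact set of pairs (gains, $x$), so their measure is a Borel function of the gains. ∎

We call such gains *regular*. From now on they are fixed, $k$ is as in Lemma 4.1, and
$$\Phi=\Psi^k,\qquad\Theta=\Psi^{k+1}.$$
Remove from $V$ the zero sets of all the differences $h^W_{\mathbf a_k}-h^{W'}_{\mathbf a_k}$ between non-twins. Let $M^\circ$ be the preimage under $\Phi$ of what remains. Then $M^\circ$ has full measure, and
$$x\in M^\circ,\quad y\in\bar M,\quad \Theta(y)=\Theta(x)\quad\Longrightarrow\quad x\text{ and }y\text{ lie on twin sheets.}\tag{4.1}$$

A continuous function on $M$ is *basic* if it has the form $h\circ\Phi$ on each sheet, with the same $h$ on twin sheets. Every continuous function of $\Theta$ is basic.

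**Lemma 4.2 (Basic functions).** *A continuous function $f$ on $M$ is basic if and only if it is $\sigma(\Theta)$-measurable.*

*Proof.* Let $f$ be basic, and put $q(c)=\min\{f(y):\Theta(y)=c\}$. By properness, $q$ is well defined and lower semicontinuous on $\Theta(M)$. By (4.1), $f=q\circ\Theta$ on $M^\circ$.

Conversely, let $f=q\circ\Theta$ almost everywhere, and let $W,W'$ be twins over $B$. By Fubini's theorem, for almost every $c\in B$, the function $f$ equals the constant $q(c,h^W_{\mathbf a_k}(c))$ almost everywhere on both fibers over $c$. By continuity, $f$ is constant on the union of these two fibers, for every $c\in B$. ∎

**Lemma 4.3 (Recovery of the metric).** *The functions $\Gamma_{jl}=\nabla\psi_j\cdot\nabla\psi_l$, $j,l\le k$, are basic. Consequently, if $f$ and $f'$ are smooth and basic, so are $\Delta f$ and $\nabla f\cdot\nabla f'$.*

*Proof.* Let $x,y$ lie on twin sheets, with $\Phi(x)=\Phi(y)=c$. Then $u_{\mathbf b}(x)=u_{\mathbf b}(y)$ for all $\mathbf b$. The exponentials span a dense subspace of $C(\Phi(\bar M))$, so
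$$G(q\circ\Phi)(x)=G(q\circ\Phi)(y)\quad\text{for every continuous }q.\tag{4.2}$$

We apply (4.2) to rapidly oscillating functions. Take $\chi\in C_c^\infty(V)$ with $\chi(c)=1$, and a nonzero $\mathbf e\in\mathbb R^k$. Put $\phi=\mathbf e\cdot\Phi$. The support of $\chi\circ\Phi$ is compact in $M$, and $\nabla\phi\neq0$ there. With $\mathcal Tb=2\nabla\phi\cdot\nabla b+b\Delta\phi$, we have
$$-\Delta(e^{i\kappa\phi}b)=e^{i\kappa\phi}\big(\kappa^2|\nabla\phi|^2b-i\kappa\mathcal Tb-\Delta b\big).$$
Define $b_0,b_1,b_2\in C_c^\infty(M)$ by
$$b_0=\frac{\chi\circ\Phi}{|\nabla\phi|^2},\qquad b_1=\frac{i\mathcal Tb_0}{|\nabla\phi|^2},\qquad b_2=\frac{i\mathcal Tb_1+\Delta b_0}{|\nabla\phi|^2}.$$
The function $w=e^{i\kappa\phi}(\kappa^{-2}b_0+\kappa^{-3}b_1+\kappa^{-4}b_2)$ satisfies $-\Delta w=e^{i\kappa\phi}\chi\circ\Phi+O(\kappa^{-3})$ uniformly. Since $G$ is bounded on $L^\infty$,
$$\kappa^2e^{-i\kappa\phi}\,G(e^{i\kappa\phi}\chi\circ\Phi)\longrightarrow b_0\quad\text{uniformly as }\kappa\to\infty.$$
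By (4.2), $b_0(x)=b_0(y)$. Thus $\sum e_je_l\Gamma_{jl}$ takes the same value at $x$ and $y$ for every $\mathbf e$, which proves the first claim.

The second claim follows from the chain rule:
$$\begin{aligned}\nabla(h\circ\Phi)\cdot\nabla(h'\circ\Phi)&=\sum\Gamma_{jl}\,(\partial_jh\,\partial_lh')\circ\Phi,\\ \Delta(h\circ\Phi)&=\sum\Gamma_{jl}\,(\partial_j\partial_lh)\circ\Phi+\sum\Delta\psi_j\,(\partial_jh)\circ\Phi.\end{aligned}\tag{4.3}$$
All the coefficients are basic, since each $\Delta\psi_j$ is a function of $\Phi$ by (3.1). ∎

Lemma 4.3 is local, and it says nothing about critical points or the wall. The next lemma turns it into a global statement.

**Lemma 4.4 (Commutation with the heat flow).** *The conditional expectation $P$ onto $L^2(\sigma(\Theta))$ commutes with the Dirichlet and Neumann Laplacians of $M$.*

*Proof.* Extend functions by zero outside $M$, and let $A_s$ be the operator of averaging over balls of radius $s$. Let $K=\{\tau\ge\eta\}$ with $\eta>0$. This set is compact and belongs to $\sigma(\Theta)$.

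The map $\Theta$ extends holomorphically to a complex neighborhood of $K$, and every polynomial $f$ in $\Theta$ extends to the same neighborhood. Hence there is $s_0>0$, *independent of $f$*, such that the Taylor series of $f$ at any $x\in K$ converges uniformly to $f$ on the ball of radius $s_0$. Averaging term by term gives Pizzetti's formula,
$$A_sf(x)=\sum_{j\ge0}c_{n,j}\,s^{2j}\Delta^jf(x),\qquad x\in K,\quad s<s_0,$$
with universal coefficients $c_{n,j}$. Each $\Delta^jf$ is basic by Lemma 4.3, so $1_KA_sf$ is $\sigma(\Theta)$-measurable by Lemma 4.2. By density, this holds for all $f\in L^2(\sigma(\Theta))$.

For $\varphi\in L^2(M)$, write $\varphi_1=P\varphi$ and $\varphi_2=\varphi-\varphi_1$. Suppose first that $\varphi\in H^1$ vanishes outside $K$. Then $\varphi_1$ and $\varphi_2$ also vanish outside $K$, and so $\langle A_s\varphi_1,\varphi_2\rangle=0$ for $s<s_0$. Since $A_s$ is symmetric, the form $Q_s(\varphi)=s^{-2}\langle\varphi-A_s\varphi,\varphi\rangle$ satisfies
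$$Q_s(\varphi)=Q_s(\varphi_1)+Q_s(\varphi_2).$$
The Fourier multiplier of $s^{-2}(I-A_s)$ lies between $0$ and $|\zeta|^2/(2n+4)$, and it tends to the upper bound as $s\to0$. Hence $\varphi_1,\varphi_2\in H^1$, and
$$\|\nabla\varphi\|_{L^2}^2=\|\nabla\varphi_1\|_{L^2}^2+\|\nabla\varphi_2\|_{L^2}^2.\tag{4.4}$$
Since $\eta$ is arbitrary, it follows by density that $P$ preserves $H^1_0(M)$ and that (4.4) holds there.

Next let $\varphi\in H^1(M)$, and let $\chi$ be a smooth function of $\tau$ with compact support in $M$. Since $P(\chi\varphi)=\chi\varphi_1$, we have $\varphi_1\in H^1_{\rm loc}$. For any $v\in H^1_{\rm loc}$, integration by parts gives
$$\int\chi^2|\nabla v|^2=\int|\nabla(\chi v)|^2+\int v^2\chi\Delta\chi.$$
Both terms on the right are additive for $\varphi=\varphi_1+\varphi_2$: the first by (4.4), and the second because $\chi\Delta\chi$ is basic. Letting $\chi\uparrow1$ shows that $P$ preserves $H^1(M)$ and that (4.4) holds there too.

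Thus $P$ preserves the domains of the Dirichlet and Neumann forms and splits both forms orthogonally. It therefore commutes with the associated operators. ∎

**Theorem 4.5 (Completeness of $n+1$ pseudo-coordinates).** *Let $n\ge2$, and let the gains be regular, as almost all are.*

*(a) $\sigma(\Psi)=\mathcal F$.*

*(b) Every solution of every isotropic system is, at each time, almost everywhere a Borel function of $\Psi$.*

*(c) If $f$ is continuous and accessible, then $f(y)=f(x)$ whenever $x\in M^\circ$, $y\in\bar M$ and $\Psi(y)=\Psi(x)$.*

*Proof.* Induction in (3.1) gives $\sigma(\Theta)\subset\sigma(\Psi)\subset\mathcal F$. By Lemma 4.4, $G$ preserves $L^2(\sigma(\Theta))$, so $\mathcal F\subset\sigma(\Theta)$. This proves (a). Part (c) follows from Lemma 4.2 and (4.1).

For (b), modify $R$ outside the range of the solution to make it globally Lipschitz, and subtract the constant Dirichlet data. The solution is then the limit in $L^2$ of its Picard iterates. These are built from constants by pointwise operations, time integrals and the two heat semigroups. By Lemma 4.4, all of them lie in $L^2(\mathcal F)$. ∎

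### 4.2. Pseudo-localization in two and three dimensions

We now identify $\mathcal F$ in the physical dimensions. The first case in the proof uses the principle that maps intertwining Laplacians are isometries, as in [2]. The third is a version of an argument of Gromoll and Grove [13].

**Theorem 4.6 (Localization up to symmetry).** *Let the gains be regular, and suppose that $n\le3$ or $k=n$. Then, for every $x\in M^\circ$,*
$$\{y\in\bar M:\Psi(y)=\Psi(x)\}=\mathrm{Sym}(M)\,x.$$
*A continuous function is accessible if and only if it is invariant.*

*Proof.* The map $\Psi$ is invariant. By (4.1), Lemma 4.2 and Theorem 4.5(a), it suffices to show that points of twin sheets $W,W'$ with the same value of $\Phi$ lie in the same orbit.

*Case $k=n$.* There is a diffeomorphism $g:W\to W'$ with $\Phi\circ g=\Phi$. By Lemma 4.3, the matrix $D\Phi\,D\Phi^\top$ is the same at $x$ and $gx$. Since $D\Phi(x)=D\Phi(gx)Dg(x)$, the matrix $Dg$ is orthogonal. As $W$ is connected, $g$ is the restriction of a Euclidean isometry. It preserves $\tau$, so Lemma 2.4 applies.

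In the remaining cases, for a smooth function $v=h\circ\Phi$ on $W$, we write $\tilde v$ for the function $h\circ\Phi$ on $W'$. By (4.3), this correspondence preserves Laplacians and inner products of gradients.

*Case $k=1$.* On a sheet, $|\nabla\tau|$ is a function of $\tau$, and $\Delta\tau=-1$. Hence $\nabla\cdot(\nabla\tau/|\nabla\tau|)$ is constant on each fiber $S$. By Alexandrov's theorem [1], a compact connected embedded hypersurface of constant mean curvature is a sphere, so $S$ is a sphere.

Let $g$ be an isometry fixing the center of $S$. The function $\tau\circ g-\tau$ is harmonic near $S$ and has zero Cauchy data on $S$, so it vanishes near $S$. By Lemma 2.4, $g\in\mathrm{Sym}(M)$. Thus the fibers of all sheets are concentric spheres, and each is an orbit.

Let $s$ be the distance from the center. Then $\tilde s$ is radial and positive, with $|\nabla\tilde s|=1$ and $\Delta\tilde s=(n-1)/\tilde s$. The first equation gives $\tilde s=\pm s+\text{const}$, and the second then gives $\tilde s=s$. Corresponding fibers of $W$ and $W'$ therefore coincide.

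*Case $n=3$, $k=2$.* The fibers of $W$ are closed curves. Let $\mathbf t$ be their unit tangent, $\ell$ their length, and $Y_j=\nabla\psi_j$ for $j=1,2$. Because $Y_j\psi_l=\Gamma_{jl}$ is constant on fibers, the flow of $Y_j$ carries fibers to fibers. The identity
$$2D^2\psi_j(Y_i,Y_l)=Y_i\Gamma_{jl}+Y_l\Gamma_{ji}-Y_j\Gamma_{il}$$
shows that the trace of $D^2\psi_j$ on $\mathbf t^\perp$ is constant on fibers. Since $\Delta\psi_j$ is constant on fibers, so is $\mu_j=D^2\psi_j(\mathbf t,\mathbf t)$. The first variation of length then gives $Y_j\ell=\ell\mu_j$.

Put $\mathbf v=\ell\mathbf t$, and let $\mathcal D(U,U')=U'\cdot\nabla_U\mathbf v+U\cdot\nabla_{U'}\mathbf v$ be its strain. Differentiating $\mathbf v\cdot Y_j=0$ gives $Y_j\cdot\nabla_U\mathbf v=-D^2\psi_j(U,\mathbf v)$. Therefore
$$\mathcal D(\mathbf t,\mathbf t)=2\,\mathbf t\cdot\nabla\ell=0,\qquad \mathcal D(\mathbf t,Y_j)=Y_j\ell-\ell\mu_j=0,\qquad \mathcal D(Y_j,Y_l)=-\mathbf v\cdot\nabla\Gamma_{jl}=0.$$
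So $\mathbf v$ is an infinitesimal rigid motion. Its orbits are closed curves, so it generates the rotations about an axis. These preserve $\tau$ on $W$, and by Lemma 2.4 they are symmetries. The rank of $D\Phi$ is at most one on the axis, so the fibers of all sheets are circles about it.

Use cylindrical coordinates $(s,\vartheta,z)$. The functions $\tilde s,\tilde z$ depend only on $(s,z)$ and have orthonormal gradients. They thus define a planar isometry, and $\tilde s=c_1s+c_2z+c_3$ with $c_1^2+c_2^2=1$. The equation $\Delta\tilde s=1/\tilde s$ reads $s=c_1\tilde s$, which forces $\tilde s=s$. Then $\tilde z=\pm z+c_4$. The isometry $(s,\vartheta,z)\mapsto(s,\vartheta,\pm z+c_4)$ maps each fiber of $W'$ onto the corresponding fiber of $W$. It preserves $\tau$ on $W'$, so it is a symmetry. ∎

We do not claim this description of $\mathcal F$ in all dimensions, since in high dimensions there are isoparametric families that are not orbits of a group [11]. Theorem 4.5 has no such restriction.

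### 4.3. On the number of pseudo-coordinates

Density control only requires almost every agent to be localized. A longer chain localizes all agents in the interior, by a dimension count of the kind used by Sontag [23].

**Corollary 4.7 (Localization of every point).** *Let $n\le3$, and continue (3.1) up to $\psi_{3n+1}$. For almost all gains, two points of $M$ have the same image under $\Psi^{3n+1}$ if and only if they lie in the same orbit.*

*Proof.* Let the first $n$ gains be regular, let $m\ge n+1$, and let $x,y$ lie in different orbits. Choose an invariant $\varphi\in C_c^\infty(M)$ with $\varphi(x)\ne\varphi(y)$. The function $-\Delta\varphi$ is accessible, so it is an almost-everywhere limit of uniformly bounded continuous functions of $\Psi^m$. By dominated convergence, $G(q\circ\Psi^m)$ separates $x$ and $y$ for some continuous $q$. By density and analyticity, $G(e^{\mathbf b\cdot\Psi^m})$ separates them for almost every $\mathbf b$.

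Let $Z_m$ be the set of pairs in different orbits that have the same image under $\Psi^m$. We work in the open set of pairs in different orbits. By Lemma 2.3(a), applied to $\tau(x)-\tau(y)$, the set $Z_{n+1}$ is covered by countably many connected analytic manifolds of dimension $2n-1$.

Given such a cover of $Z_m$, for almost every $\mathbf a_m$ the function $\psi_{m+1}(x)-\psi_{m+1}(y)$ vanishes identically on none of its members. Each step therefore lowers the dimension by one, and $Z_{3n+1}$ is empty. The exceptional gains form a $\sigma$-compact set, so Fubini's theorem applies. ∎

**Theorem 4.8 (Optimality of $n+1$).**

*(a) In every dimension $n\ge2$, there is a container in which all continuous functions are accessible. For $n\le3$, this holds whenever $\mathrm{Sym}(M)$ is trivial.*

*(b) In any container, let $\Xi:\bar M\to\mathbb R^m$, $m\le n$, be continuous on $\bar M$ and $C^1$ in $M$, with one component constant on $\partial M$. Then some smooth positive density has positive $L^1$ distance from the set of all Borel functions of $\Xi$.*

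*Proof.* (a) The statement for $n\le3$ follows from Theorem 4.6. For general $n$, take distinct $\gamma_j>0$ with sum $1/2$, and set
$$\tau_\epsilon=1-\sum_j\gamma_jx_j^2+\epsilon\sum_j(x_j^3-3x_jx_{j+1}^2),\qquad x_{n+1}=x_1.$$
For small $\epsilon>0$, the component $M$ of $\{\tau_\epsilon>0\}$ containing the origin is a smooth perturbation of an ellipsoid. Since $\Delta\tau_\epsilon=-1$, we have $\tau=\tau_\epsilon$.

A symmetry fixes the unique maximum point $0$ of $\tau$. It preserves the quadratic part, so it can only change signs of coordinates. It also preserves the cubic part, so it is the identity.

The functions $f_1=\tau$ and $f_{l+1}=\nabla\tau\cdot\nabla f_l$ are basic. At $\epsilon=0$ they equal $\sum_j\gamma_j^lx_j^2$, up to nonzero factors and additive constants. By the Vandermonde determinant, $f_1,\dots,f_n$ have independent gradients somewhere, and this persists for small $\epsilon$. Hence $k=n$, and Theorem 4.6 applies.

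(b) The integrable functions of $\Xi$ form a closed subspace of $L^1$. If it contained the $n$ densities proportional to $C+x_j$, with $C$ large, then $\Xi$ would be injective on a set of full measure. We show that this is impossible.

After adding zero components, reordering and subtracting a constant, we may assume that $m=n$ and $\Xi_1=0$ on $\partial M$. If $\det D\Xi\equiv0$, the fibers near a point of maximal rank form a foliation of positive dimension. Fubini's theorem then excludes injectivity on a set of full measure.

Otherwise the image has interior points, and it contains a regular value $c$ with $c_1\ne0$. This value can be moved to infinity without meeting $\Xi(\partial M)$, so the degree of $\Xi$ at $c$ is zero. Thus $c$ has at least two preimages. They have disjoint neighborhoods that are mapped diffeomorphically onto the same open set, which again excludes injectivity on a set of full measure. ∎

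The harmonic map of [14] needs only two components in the plane because its boundary values already encode position along the wall.

## 5. Self-organization

In this section the gains are regular. Except in Theorem 5.4, the continuous positive target $\rho^*$ is accessible. For $n\le3$, this means that it is invariant, which is no restriction if the container has no symmetry. Convergence rates will require the following additional condition.

**Assumption R (Regularity).** We have $n\le3$, the target $\rho^*$ is Lipschitz, and either $\partial M$ is analytic or $\rho^*$ equals one constant in a neighborhood of $\partial M$.

### 5.1. The table $p^*$

The desired stopping rate is $p_\infty=\rho^*/m_*-2\ge0$. For $c\in\mathbb R^{n+1}$, define
$$p^*(c)=\min\{p_\infty(y):\ y\in\bar M\text{ minimizes }|\Psi(y)-c|\}.$$
This function is nonnegative, bounded and lower semicontinuous. It may have jumps, whose effect we measure by
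$$o_\delta(x)=\max\{|\rho^*(y)-\rho^*(x)|:\ y\in\bar M,\ |\Psi(y)-\Psi(x)|\le2\delta\},\qquad \omega(\delta)=\int_Mo_\delta.$$

**Lemma 5.1 (Robustness of the table).** *If $|c-\Psi(x)|\le\delta$, then $|p^*(c)-p_\infty(x)|\le o_\delta(x)/m_*$. Moreover, $\omega(\delta)\to0$ as $\delta\to0$. Under Assumption R, $\omega(\delta)\le C\delta^\alpha$ for some $\alpha>0$.*

*Proof.* A minimizer $y$ in the definition of $p^*(c)$ satisfies $|\Psi(y)-\Psi(x)|\le2\delta$, which gives the first claim. By compactness and Theorem 4.5(c), $o_\delta(x)\to0$ for every $x\in M^\circ$. Dominated convergence gives the second claim.

Under Assumption R, let $K=\bar M$ if the wall is analytic. Otherwise let $K=\{\tau\ge\eta\}$, where $\eta>0$ is chosen so that $\rho^*$ is constant on $\{\tau\le2\eta\}$. In the latter case, for $2\delta\le\eta$, pairs outside $K\times K$ contribute nothing to $o_\delta$. In both cases, $K$ is compact and subanalytic, and $\Psi$ is analytic near $K$.

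Let $\Sigma$ be the set of $x\in K$ whose fiber under $\Psi$ is larger than their orbit. This set is subanalytic, because compact groups of isometries are real algebraic. It is null by Theorem 4.6. Adding a point to $\Sigma$ if it is empty, we obtain from Lemma 2.3(b)
$$\operatorname{dist}(x,\Sigma)\,\operatorname{dist}(y,\mathrm{Sym}(M)x)\le C|\Psi(x)-\Psi(y)|^{2\alpha}\quad\text{on }K\times K.$$
Since $\rho^*$ is Lipschitz and invariant, $o_\delta\le C\delta^\alpha$ outside the $\delta^\alpha$-neighborhood of $\Sigma$. That neighborhood has volume $O(\delta^\alpha)$ by Lemma 2.3(c). ∎

### 5.2. Distributed density control law and analysis

Let $\rho_{\rm s}$, $\rho_{\rm m}$ and $\rho_{\rm p}$ be the densities of scouts, moving builders and parked builders. Let $X$ be the local mean of the vectors stored by the scouts. The continuum model of the rules in Section 3 is
$$\partial_t\rho_{\rm s}=\Delta\rho_{\rm s},\qquad \partial_t(\rho_{\rm s}X)=\Delta(\rho_{\rm s}X)+\rho_{\rm s}F(X),\tag{5.1}$$
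$$\partial_t\rho_{\rm m}=\Delta\rho_{\rm m}-p\rho_{\rm m}+\rho_{\rm p},\qquad \partial_t\rho_{\rm p}=p\rho_{\rm m}-\rho_{\rm p},\tag{5.2}$$
with $p=p^*(X)$. The densities $\rho_{\rm s}$ and $\rho_{\rm m}$ satisfy no-flux conditions, and $\rho_{\rm s}X=0$ on the wall. The total density is $\rho=\rho_{\rm s}+\rho_{\rm m}+\rho_{\rm p}$. The desired state of the builders is $\pi=(m_*,m_*p_\infty)$, which has mass $1-\theta$.

**Lemma 5.2 (Response of the builders).** *Let $p(t,x)$ be any Borel function with $0\le p\le\bar p$. Let $\mu(t)$ be the mild solution of (5.2) starting from a pair of nonnegative measures of total mass $1-\theta$. Then, in total variation,*
$$\|\mu(t)-\pi\|\le Ce^{-\lambda t}+C\int_0^te^{-\lambda(t-s)}\|p(s,\cdot)-p_\infty\|_{L^1}\,ds,$$
*where the constants depend on $p$ only through $\bar p$.*

*Proof.* Let $U(t,s)$ be the evolution operator of (5.2), which is the transition operator of a single builder. From any state at time $s$, the builder is moving at time $s+1$ with probability at least $(1-e^{-1})e^{-\bar p}$. From a moving state, its law one time unit later dominates $e^{-\bar p}$ times the transition density of reflected Brownian motion.

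By Lemma 2.2, the laws given by $U(s+2,s)$ therefore all dominate one fixed nonzero measure. Doeblin's argument gives $\|U(t,s)\nu\|\le Ce^{-\lambda(t-s)}\|\nu\|$ for every signed measure $\nu$ of total mass zero.

At $\pi$, the right-hand side of (5.2) equals $g(s)=m_*(p(s,\cdot)-p_\infty)(-1,1)$, which has mass zero. The claim follows from
$$\mu(t)-\pi=U(t,0)(\mu(0)-\pi)+\int_0^tU(t,s)g(s)\,ds.\qquad∎$$

**Theorem 5.3 (Convergence to the desired density).** *Let the gains be regular, and let $\rho^*$ be continuous, positive and accessible. Take any nonnegative initial densities with scout mass $\theta$ and builder mass $1-\theta$, and suppose that $\rho_{\rm s}(0)$, $1/\rho_{\rm s}(0)$ and $X(0)$ are bounded.*

*Then (5.1)–(5.2) has a unique global mild solution. It satisfies $\|X(t)-\Psi\|_\infty\le Ce^{-\lambda t}$ and $\|\rho(t)-\rho^*\|_{L^1}\to0$. Under Assumption R, the latter convergence is also exponential.*

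*Proof.* The density $\rho_{\rm s}$ stays between its initial bounds. By Lemma 2.2, it converges to $m_*$ uniformly and exponentially.

Since $F_j$ depends only on $X_1,\dots,X_{j-1}$, the functions $q_j=\rho_{\rm s}X_j$ solve linear heat equations with bounded sources, one after another. Once $X$ is known, (5.2) is linear with bounded coefficients. This gives global existence and uniqueness.

Using $\Psi=GF(\Psi)$ and the tail bound of Lemma 2.2, we obtain
$$\|q_j(t)-m_*\psi_j\|_\infty\le Ce^{-\lambda t}+C\int_0^te^{-\lambda(t-s)}\Big(\|\rho_{\rm s}(s)-m_*\|_\infty+\sum_{l<j}\|X_l(s)-\psi_l\|_\infty\Big)ds.$$
Induction on $j$ gives the estimate for $X$.

By Lemma 5.1, $\|p^*(X(t))-p_\infty\|_{L^1}\le C\omega(Ce^{-\lambda t})$. This tends to zero, exponentially under Assumption R. Lemma 5.2 now shows that $\rho\to 2m_*+m_*p_\infty=\rho^*$, with the stated rate. ∎

**Theorem 5.4 (Necessity of the condition on the target).** *Let $\rho^*$ be any continuous density.*

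*(a) If $\rho^*$ is an $L^1$ limit of Borel functions of states of isotropic systems, then it is accessible.*

*(b) Suppose that the set of density trajectories of a control law is preserved by $\mathrm{Sym}(M)$, and that all these trajectories converge to $\rho^*$ in $L^1$. Then $\rho^*$ is invariant.*

*Proof.* Part (a) follows from Theorem 4.5, since $L^1(\mathcal F)$ is closed. For (b), let $\rho(t)$ be a trajectory and $g$ a symmetry. The trajectory $\rho(t)\circ g$ converges both to $\rho^*$ and to $\rho^*\circ g$. ∎

The hypothesis in (b) expresses the absence of a global frame, including a common handedness. For $n\le3$, more memory, distance sensors or bearing sensors therefore cannot enlarge the class of continuous positive targets that such a law reaches from all initial conditions.

### 5.3. Discrete implementation

We now analyze the $N$ agents of Section 3 directly, without assuming that the continuum model approximates them. Let $s_i(t)$ be the last time up to $t$ at which scout $i$ touched the wall. The rule for scouts means that
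$$\xi_i(t)=\int_{s_i(t)}^tF\big(\hat X(s,x_i(s))\big)\,ds.\tag{5.3}$$
Before the first contact, the integral starts at $0$ and $\xi_i(0)$ is added. Because $F$ is triangular, (5.3) defines the components one after another.

Let $\beta$ be a Hölder exponent of $\Psi$ on $\bar M$. For $0<r\le1$, put
$$\varepsilon=r^\beta+(Nr^n)^{-1/2}.$$

**Lemma 5.5 (Accuracy of the scouts).** *Suppose that there are $N_s\ge\max\{2,\theta N/2\}$ scouts. For all initial positions and stored values, and all $t\ge0$,*
$$\mathbb E\int_M\min\{1,|\hat X(t,y)-\Psi(y)|\}\,dy\le C(\varepsilon+Ne^{-\lambda t}).$$

*Proof.* We first let the scouts follow independent stationary paths indexed by $t\in\mathbb R$. Then (5.3) defines stationary processes $\xi_i$. Quantities without a time argument are evaluated at $t=0$. Introduce the ideal values
$$\bar\xi_i=\int_{s_i(0)}^0F\big(\Psi(x_i(s))\big)\,ds.$$
Given the positions at time $0$, these vectors are independent. By reversibility and Lemma 2.2, they have conditional means $GF(\Psi)(x_i)=\Psi(x_i)$ and uniformly bounded conditional variances.

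For $1\le l\le n+1$, let $H_l(y)=\min\{1,|\hat X_l(y)-\psi_l(y)|\}$, and set
$$D_l=\mathbb E|\xi_{1,l}-\bar\xi_{1,l}|,\qquad e_l=\mathbb EH_l(x_1),\qquad e_l'=\mathbb E\int_MH_l(y)\,dy.$$
Write $j\sim y$ if $|x_j-y|<r$, and let $d(y)$ be the number of such scouts. When $d(y)\ge1$,
$$H_l(y)\le\frac1{d(y)}\sum_{j\sim y}|\xi_{j,l}-\bar\xi_{j,l}|+\Big|\frac1{d(y)}\sum_{j\sim y}\big(\bar\xi_{j,l}-\psi_l(x_j)\big)\Big|+Cr^\beta.\tag{5.4}$$

Since $M$ is Lipschitz, every ball of radius $r$ centered in $\bar M$ meets $M$ in volume at least a constant times $r^n$. Let $y$ be either a fixed point or $x_1$. By Chebyshev's inequality, there is $c>0$ such that $d(y)\ge cNr^n$, except with probability at most $\min\{1,C/(Nr^n)\}\le C\varepsilon$. On the exceptional event we use $H_l\le1$. Off that event, the second term of (5.4) has conditional expectation at most $Cd(y)^{-1/2}\le C\varepsilon$.

Consider the first term of (5.4). Its integral over $\{y:d(y)\ge cNr^n\}$ has expectation at most $CD_l$. For $y=x_1$, we use the covering bound
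$$\sum_{i\sim x_j}\frac1{d(x_i)}\le C,$$
familiar from kernel regression [7]. To prove it, divide the ball of radius $r$ about $x_j$ into a bounded number of cells of diameter less than $r$; each cell contributes at most $1$. By exchangeability, the first term at $x_1$ therefore also has expectation at most $CD_l$. Thus
$$e_l+e_l'\le C(D_l+\varepsilon).\tag{5.5}$$

Next, $D_1=0$, and $D_{l+1}$ is at most
$$\int_0^\infty\mathbb E\Big[1_{\{s_1(0)<-s\}}\,\big|F_{l+1}\big(\hat X(-s,x_1(-s))\big)-F_{l+1}\big(\Psi(x_1(-s))\big)\big|\Big]ds.$$
The second factor depends only on the paths up to time $-s$. Given these paths, the event $\{s_1(0)<-s\}$ has probability at most $Ce^{-\lambda s}$. Since $F$ is bounded, Lipschitz and triangular, stationarity gives $D_{l+1}\le C(e_1+\dots+e_l)$. Induction with (5.5) yields $e_l+e_l'\le C\varepsilon$ for all $l$, which proves the lemma in the stationary case.

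For arbitrary initial data, couple each scout, independently of the others, to a stationary one. Divide $[0,t]$ into $n+2$ equal intervals. Except with probability $CNe^{-\lambda t}$, all pairs of paths have merged by the end of the first interval, and every scout touches the wall in each later interval. On this event, (5.3) shows by induction that the first $l$ stored components agree in the two systems from the end of interval $l+1$ on. The two fields $\hat X(t,\cdot)$ are then equal. ∎

**Theorem 5.6 (Convergence of the finite swarm).** *Let the gains be regular, and let $\rho^*$ be continuous, positive and accessible. There are $C,\lambda>0$, depending only on $M$, the gains, $\Lambda$ and $\rho^*$, with the following property. For all $N$, all $r,\delta\in(0,1]$, all initial positions, stored values and modes of motion, all $t\ge0$, and all Borel $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\Big|\frac1N\sum_{i=1}^N\varphi(x_i(t))-\int_M\varphi\rho^*\Big|\le C\Big(Ne^{-\lambda t}+\omega(\delta)+\frac\varepsilon\delta\Big).\tag{5.6}$$

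*In particular, if $r\to0$ and $Nr^n\to\infty$, the error tends to zero uniformly over $t\ge2\lambda^{-1}\log N$. Under Assumption R, with $r=N^{-1/(n+2\beta)}$, the error at these times is $O(N^{-\gamma})$ for some $\gamma>0$.*

*Proof.* Note that $N^{-1/2}\le\varepsilon$. The number of scouts satisfies $\mathbb E|N_s/N-\theta|\le N^{-1/2}$, and it violates the hypothesis of Lemma 5.5 with probability at most $C/N$. We may therefore condition on the roles and assume that hypothesis.

Split the integral below according to whether $|\hat X-\Psi|\le\delta$. Lemmas 5.1 and 5.5 give
$$\mathbb E\|p^*(\hat X(s,\cdot))-p_\infty\|_{L^1}\le C\big(\omega(\delta)+\varepsilon/\delta\big)$$
for the stationary scouts. Since $p^*$ is bounded, the coupling in Lemma 5.5 adds at most $CNe^{-\lambda s}$ for arbitrary initial data.

The builders do not influence the scouts. Given the paths of the scouts, the builders are thus independent, and the law of each solves (5.2) with $p=p^*(\hat X)$. By Lemma 5.2, the expected total variation distance between this law and $\pi/(1-\theta)$ is at most the right-hand side of (5.6), after decreasing $\lambda$. The scouts have independent positions, whose laws are within $Ce^{-\lambda t}$ of the uniform law.

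By independence, the sum of $\varphi(x_i(t))$ over each group differs from its conditional mean by at most $\sqrt N$ in expectation. Finally, the two limiting position densities, weighted by $\theta$ and $1-\theta$, add up to $m_*+(m_*+m_*p_\infty)=\rho^*$. This proves (5.6).

The last two claims follow by taking $\delta=\min\{1,\sqrt\varepsilon\}$ and using Lemma 5.1. ∎

The mean number of neighbors is of order $Nr^n$, and it may grow arbitrarily slowly. In particular, it may stay below the logarithmic threshold for connectivity of a random geometric graph [21], because the scouts carry their information as they move.

## 6. Conclusions

We have shown that $n+1$ pseudo-coordinates with generic gains hold all the positional information available to isotropic systems in a Lipschitz container. This number is optimal for target-independent $C^1$ variables that are reset at the wall. In two and three dimensions, wall contact and local averaging then suffice to form every continuous positive density with the symmetries of the container, whatever its topology. The result holds for the continuum model and, with vanishing error, for finite swarms.

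Our analysis assumes exact real-valued messages and a container known to the designer. It gives no explicit bound on the conditioning of $\Psi$, which governs how many agents a given accuracy requires. Choosing the gains to improve this conditioning, and allowing quantized messages, are the next steps toward an implementation.
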